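\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\wh}{\widehat}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Doubly robust and efficient meta-analysis of model performance without conditional exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Existing doubly robust methods for meta-analysis of model performance require the pooled studies and the target population to have the same risk given covariates. We allow each study its own unknown shift in log odds, and require only that the studies together cover the target population. Given the target prevalence or one exchangeable study, a graph of overlaps between studies determines exactly when the target distribution is identifiable. We give closed-form estimators of sensitivity, specificity and the area under the curve that are doubly robust uniformly over cut-points and attain the semiparametric efficiency bound. Lower bounds show that their product-form remainder cannot be improved, and that the usual participation weights cannot give the same protection.
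\end{abstract}

\section{Introduction}

Studies that evaluate the same prediction model differ from one another and from the population where the model will be used. They enroll different kinds of participants. They often also differ in baseline risk after covariate adjustment, and case-control studies do so by design. A meta-analysis should account for both kinds of difference.

Steingrimsson, Wen, Voter and Dahabreh \cite{source} accounted for the first. They identified sensitivity and the area under the ROC curve (AUC) in a target population, and gave estimators that are consistent if either an outcome model or a weight model is correct (their Theorems 1--4). The studies need only cover the target collectively, but conditional exchangeability is required. Their Theorem 5 replaces exchangeability with an exponential tilt, which can be calibrated to a known prevalence. Both advantages are then lost: each study that is used must cover the whole target, and the outcome model must be correct. They also leave unresolved how to combine the studies efficiently.

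Other work on transporting ROC curves and the AUC under covariate shift includes \cite{li,zhou,zou,shi}. Doubly robust estimation is available for a single source when the tilt is specified in advance \cite{vrr,tilt} or identified by a shadow variable \cite{miao}. In \cite{tilt}, as in \cite{source}, calibration to a prevalence relies on the outcome model. Identification from one source and a known prevalence is studied in \cite{tasche}. Efficiency theory for sources with parametric biases, used alongside fully aligned sources, is developed in \cite{fusion}. We know of no earlier result that combines unknown tilts in every study with coverage that is only collective.

Here we extend Theorems 1--4 of \cite{source} to that setting and strengthen their conclusions. Theorem \ref{thm:id} gives a necessary and sufficient condition for identifiability. Theorem \ref{thm:dr}, our main result, gives double robustness with a finite-sample error bound, for all cut-points at once and without parametric or entropy conditions on the nuisance estimators. Theorem \ref{thm:eff} shows that the same estimator combines the studies efficiently, and Theorem \ref{thm:lb} gives lower bounds.

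\section{Data and target parameters}

We observe $n\ge2$ independent copies of $O=(S,X,RY)$. The label $S$ is in $\{1,\dots,K\}$ for study participants and is $0$ for the target sample, and each label has positive probability. We write $R=I(S\neq0)$. The outcome $Y$ is binary and the covariates $X$ are arbitrary. Let $Q$ be the law of $X$ given $S=0$, let $\rho=\Pr[S=0]$, and let $\pi=\Pr[Y=1|S=0]\in(0,1)$. Our assumptions are as follows.
\begin{enumerate}
\item[B1] \emph{Unknown tilts.} There are a function $m$ with values in $[0,1]$ and constants $z_1,\dots,z_K>0$ such that, with $z_0=1$,
\[
\Pr[Y=1|X,S=s]=\frac{m(X)}{d_s(X)},\qquad d_s=m+z_s(1-m),\qquad s=0,\dots,K.
\]
\item[B2] \emph{Collective positivity.} $Q$ is absolutely continuous with respect to the law of $X$ given $R=1$.
\item[B3] \emph{An anchor.} Either (E) study 1 is exchangeable with the target, so that $z_1=1$, or (P) the prevalence $\pi$ is known.
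\end{enumerate}
Thus $m$ is the target risk, and the target odds are $z_s$ times the odds in study $s$. Assumption B1 is the tilt model of \cite{source} with $z_s=e^{\gamma_s}$, and B2 is their assumption A2. Their exchangeability assumption $Y\indep R|X$ is a special case: pool the studies, so that $K=1$, and use anchor (E).

Let $h(X)$ be a fixed real-valued score, such as a marker or a model built on independent data. The target parameters are
\begin{gather*}
\psi_{sens}(c)=\Pr[h(X)>c|Y=1,S=0],\qquad \psi_{spec}(c)=\Pr[h(X)\le c|Y=0,S=0],\\
\psi_{auc}=\E[k(X_1,X_2)|Y_1=1,Y_2=0,S_1=S_2=0],
\end{gather*}
where $k(x,x')=I(h(x)>h(x'))+\tau I(h(x)=h(x'))$. We allow $\tau=0$, as in \cite{source}, or the usual tie correction $\tau=1/2$.

\section{Identifiability of measures of model performance}

Let $\mathcal N=\{x:0<m(x)<1\}$. The \emph{overlap graph} joins studies $s$ and $t$ if, with positive probability, $X\in\mathcal N$ and both $\Pr[S=s|X]$ and $\Pr[S=t|X]$ are positive. The \emph{region} of a connected component is the set of $x\in\mathcal N$ with $\Pr[S=s|X=x]>0$ for some $s$ in that component. The regions partition $\mathcal N$ up to null sets. They and the graph are determined by the law of $O$, because $0<m<1$ exactly when $0<m/d_s<1$.

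Call a component \emph{active} if its region has positive $Q$-probability, and let $\mathcal X_1,\dots,\mathcal X_J$ be the active regions. For $\theta\in\mathbb R^J$, put $m^\theta=\expit(\logit m+\theta_j)$ on $\mathcal X_j$ and $m^\theta=m$ elsewhere. The following theorem is proved in Appendix \ref{app:id}.

\begin{theorem}\label{thm:id}
Assume B1--B3.
\begin{enumerate}
\item[(i)] Up to $Q$-null sets, the target risks compatible with the law of $O$ and the anchor are exactly the $m^\theta$ with $\theta\in\Theta$. Under (E), $\Theta$ requires only that $\theta_j=0$ if component $j$ contains study 1. Under (P), $\Theta=\{\theta:\int m^\theta dQ=\pi\}$.
\item[(ii)] Under (E), the target law of $(X,Y)$ is identifiable if and only if every active component contains study 1. Under (P), it is identifiable if and only if $J\le1$.
\item[(iii)] Assume (P) and $J\ge2$, and let $g$ be bounded. If there is a constant $\lambda$ with
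\begin{equation}\label{eq:null}
\E[g(X)|m(X),X\in\mathcal X_j,S=0]=\lambda\quad\text{almost surely for every }j,
\end{equation}
then $\E[g(X)Y|S=0]$ is identifiable. Otherwise it is not, except possibly when $J=2$ and $\pi$ belongs to a set of isolated values determined by $g$ and the law of $O$.
\end{enumerate}
\end{theorem}

For example, let one study enroll young and middle-aged people, let another enroll middle-aged and old people, and let the target contain all three groups. Neither study can be transported alone. The two are joined in the overlap graph, so the prevalence identifies every measure of performance. When identifiability fails, evaluating a measure over $\Theta$ gives its sharp identified set.

Part (iii) applies to sensitivity and specificity with $g=I(h>c)$. For $\tau=1/2$ it applies to the AUC with $g(x)=\int k(x,x')\,dQ(x')$. Indeed, $k(x,x')+k(x',x)=1$ gives the classical rank-sum identity
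\[
\pi(1-\pi)\psi_{auc}=\E[g(X)Y|S=0]-\pi^2/2 .
\]
If $Q(\mathcal N)=1$, condition \eqref{eq:null} makes $g(X)$ and $Y$ uncorrelated in the target. This means $\psi_{sens}(c)+\psi_{spec}(c)=1$ in the first case and $\psi_{auc}=1/2$ in the second. Apart from the isolated exceptions, $J\le1$ is then necessary even to identify the AUC of a single model that is better than chance.

\section{Sampling framework and nuisance functions}

As in \cite{source}, probabilities refer to the law induced by the sampling design, and the sampling fractions may be unknown. Assumption B1 is preserved if a study samples with probability equal to a function of $X$ times a positive function of $Y$, since this multiplies the odds by a constant. Unmatched case-control studies are therefore included.

We use an odds ratio parameterization in the manner of \cite{chen}. Define
\[
\mu_s(dx)=\frac{z_s}{d_s(x)}\Pr[S=s,X\in dx],\qquad \mu=\sum_{s=1}^K\mu_s,\qquad a_s=\frac{d\mu_s}{d\mu}.
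\]
By B2, $\rho Q$ has a density $w$ with respect to $\mu$. For $s\ge1$,
\begin{equation}\label{eq:law}
\begin{gathered}
\Pr[S=s,Y=1,X\in dx]=z_s^{-1}a_s m\,d\mu,\qquad \Pr[S=s,Y=0,X\in dx]=a_s(1-m)\,d\mu,\\
\Pr[S=0,X\in dx]=w\,d\mu .
\end{gathered}
\end{equation}
Where $m<1$, the functions $a=(a_1,\dots,a_K)$ and $w$ describe participation among non-cases:
\[
a_s(X)=\Pr[S=s|X,Y=0,R=1],\qquad w(X)=\frac{\Pr[R=0|X,Y=0]}{\Pr[R=1|X,Y=0]}.
\]
Under exchangeability, $w$ is the weight used in \cite{source}.

The \emph{outcome model} is a model for $m$, and the \emph{weight model} is a model for $(w,a)$. Each can be fitted without the other. For $m$, one can use logistic regression with study-specific intercepts and set the target intercept from the anchor. For the weights, \eqref{eq:law} gives
\[
\Pr[S=s|X,Y,R=1]\propto a_s(X)z_s^{-Y},\qquad \E[Rw(X)z_S^Yf(X,Y)]=\E[(1-R)f(X,Y)].
\]
The first relation is a multinomial regression for $a$ and the ratios $z_s/z_1$. The second supplies moment equations for $w$ and $z_1$. Its right side can be estimated when $f$ depends only on $X$ and, under (P), when $f=Y$.

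\section{Estimation of measures of model performance in the target population}

We use cross-fitting \cite{dml}. Split the data into two folds of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each fold, use the other fold to obtain a \emph{fit} $(\wh m,\wh w,\wh a,\tilde z)$. Here $0\le\wh m\le1$, $\wh w\ge0$, $\wh a(x)$ is a probability vector, and $\tilde z$ is a positive pilot value of $z=(z_1,\dots,z_K)$. The pilot matters only for efficiency and may be $(1,\dots,1)$. In a sample average $\Pn$, each observation is evaluated with the fit from the other fold. We write $P$ for expectation over a new observation with the fit held fixed, and $\|\cdot\|$ for the $L^2(P)$ norm.

For $\zeta\in\mathbb R^K$, define
\begin{gather*}
\wh d_s=\wh m+\tilde z_s(1-\wh m),\qquad \wh D=\sum_{s=1}^K\frac{\wh a_s}{\wh d_s},\qquad \wh\omega_s=\frac{\wh a_s}{\wh d_s\wh D},\\
\wh U(\zeta)=R\,\frac{\zeta_SY(1-\wh m)-(1-Y)\wh m}{\wh d_S},\qquad
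\wh\Gamma(\zeta)=(1-R)\wh m+\frac{\wh w}{\wh D}\,\wh U(\zeta),
\end{gather*}
with $\wh U=0$ when $R=0$. Let $\wh z$ solve the $K$ equations
\begin{gather}
\zeta_1-1=0\ \text{ under (E)},\qquad \Pn[\wh\Gamma(\zeta)-\pi(1-R)]=0\ \text{ under (P)},\label{eq:anchor}\\
\Pn[\{I(S=s)-\wh\omega_s\}\wh U(\zeta)]=0,\qquad s=2,\dots,K.\label{eq:bal}
\end{gather}
These equations are linear in $\zeta$. Those in \eqref{eq:bal} are a multi-study form of the doubly robust odds ratio equations of \cite{trr,tan}. With $\wh\Gamma_i$ the value of $\wh\Gamma(\wh z)$ for observation $i$, define signed measures for cases and non-cases by
\[
\wh G_1(f)=\frac1n\sum_{i=1}^n\wh\Gamma_if(X_i),\qquad \wh G_0(f)=\frac1n\sum_{i=1}^n(1-R_i-\wh\Gamma_i)f(X_i).
\]
The estimators are
\[
\wh\psi_{sens}(c)=\frac{\wh G_1(I(h>c))}{\wh G_1(1)},\qquad
\wh\psi_{spec}(c)=\frac{\wh G_0(I(h\le c))}{\wh G_0(1)},\qquad
\wh\psi_{auc}=\frac{(\wh G_1\otimes\wh G_0)(k)}{\wh G_1(1)\wh G_0(1)}.
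\]
All estimates are set to zero if the system is singular or a denominator vanishes. For $K=1$, anchor (E) and $\tilde z_1=1$, the first is the cross-fitted version of the doubly robust sensitivity estimator of \cite{source}.

Fix $\delta\in(0,1)$. Call a fit \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[C1] $\tilde z\in[\delta,1/\delta]^K$ and $P[R\wh w]\le1/\delta$. Under (P), also $P[R\wh wY(1-\wh m)]\ge\delta$.
\item[C2] The directed graph with an arc $s\to t$ whenever $P[\wh a_sI(S=t)Y(1-\wh m)]\ge\delta$ is strongly connected.
\end{enumerate}
These conditions involve only observed variables and do not require either model to be correct. Condition C2 is the fitted counterpart of connectivity in Theorem \ref{thm:id}, and it is vacuous for $K=1$. Studies in inactive components can be dropped beforehand.

Each fit has a sampling term and a bias term,
\[
\sigma=\inf_{T\ge0}\Big\{\frac{1+\|R\min(\wh w,T)\|}{\sqrt n}+P[R(\wh w-T)_+]\Big\},\qquad
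\beta=P\big[|\wh m-m|\,\{R|\wh w-w|+|\wh a-a|\}\big].
\]
Note that $\sigma\le(1+\|R\wh w\|)/\sqrt n$. The infimum also accommodates weights with infinite variance. Let $\mathcal E_j=\min(1,\sigma+\beta)$ if the fit for fold $j$ is admissible, and $\mathcal E_j=1$ otherwise. We measure the total error by
\[
\Delta_n=\sup_c|\wh\psi_{sens}(c)-\psi_{sens}(c)|+\sup_c|\wh\psi_{spec}(c)-\psi_{spec}(c)|+|\wh\psi_{auc}-\psi_{auc}|+|\wh z-z|.
\]
Appendix \ref{app:dr} contains the proof of the next theorem.

\begin{theorem}\label{thm:dr}
Assume B1--B3, $z\in[\delta,1/\delta]^K$, and $\Pr[S=0,Y=y]\ge\delta$ for $y=0,1$.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $K$ and $\delta$, such that for every $n$ and every method of fitting,
\[
\E[\min(1,\Delta_n)]\le C\,\E[\mathcal E_1+\mathcal E_2].
\]
Moreover, if $\mathcal E_1+\mathcal E_2=O_P(\varepsilon_n)$ with $\varepsilon_n\to0$, then $\Delta_n=O_P(\varepsilon_n)$.
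\item[(ii)] Suppose each fit is admissible with probability tending to one, and $P[R|\wh w-w^*|]=o_P(1)$ for some $w^*$ with $P[R|w^*|]<\infty$. Then $\Delta_n=o_P(1)$ if either
\[
P|\wh m-m|=o_P(1),\qquad\text{or}\qquad w^*=w\ \text{ and }\ P|\wh a-a|=o_P(1).
\]
\end{enumerate}
\end{theorem}

In particular, for admissible fits with $\|R\wh w\|+\|Rw\|=O_P(1)$, the error is $O_P(n^{-1/2})$ as soon as either model converges at the parametric rate in $L^2(P)$. Uniformity in $c$ covers data-dependent cut-points, including those chosen with the Youden index.

\section{Combining the studies efficiently}

Let $D=\sum_{s\ge1}a_s/d_s$, $\omega_s=a_s/(d_sD)$, $v=m(1-m)$ and $U=R(Y-m/d_S)$. For each measure $\psi$, define two functions of $x$:
\[
\begin{array}{lll}
\text{sensitivity:}&\ell_1=\{I(h>c)-\psi\}/\pi,&\ell_0=0;\\[3pt]
\text{specificity:}&\ell_1=0,&\ell_0=\{I(h\le c)-\psi\}/(1-\pi);\\[3pt]
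\text{AUC:}&\ell_1=\dfrac{\E[k(x,X)|Y=0,S=0]-\psi}{\pi},&\ell_0=\dfrac{\E[k(X,x)|Y=1,S=0]-\psi}{1-\pi}.
\end{array}
\]
Put $g=\ell_1-\ell_0$ and $\bar\ell=\ell_0+gm$. Let $\lambda=0$ under (E) and $\lambda=\int gv\,dQ/\int v\,dQ$ under (P). Finally, set
\[
L=\int\{\mathrm{diag}(\omega)-\omega\omega^\top\}Dv\,d\mu,\qquad r=\int\omega\,(g-\lambda)v\,dQ .
\]
The matrix $L$ is the Laplacian of the overlap graph with edge weights $\int\omega_s\omega_tDv\,d\mu$. If the graph is connected, there is a unique $b$ with $b_1=0$ and $(Lb)_s=r_s$ for $s\ge2$. We prove the following in Appendix \ref{app:eff}.

\begin{theorem}\label{thm:eff}
Assume B1--B3, a connected overlap graph, $Q(\mathcal N)>0$ and $\|Rw\|<\infty$. Suppose that each fit satisfies
\[
\|\wh m-m\|+\|R(\wh w-w)\|+\|\wh a-a\|+|\tilde z-z|=o_P(1),\qquad \beta=o_P(n^{-1/2}).
\]
Then for each of the three measures, uniformly in $c$, we have $\wh\psi-\psi=\Pn\phi+o_P(n^{-1/2})$, where
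\[
\phi=\frac{1-R}{\rho}\{\bar\ell-\lambda(m-\pi)\}+\Big\{\frac{w(g-\lambda)}{\rho D}-b_S+\omega^\top b\Big\}U .
\]
This is the efficient influence function under the anchor used. Hence $\sqrt n(\wh\psi-\psi)$ is asymptotically normal with mean zero and variance
\begin{equation}\label{eq:var}
\frac1\rho\mathrm{Var}_Q(\bar\ell-\lambda m)+\frac1\rho\int\frac{w(g-\lambda)^2v}{D}\,dQ+b^\top Lb,
\end{equation}
and no regular estimator has a smaller asymptotic variance.
\end{theorem}

The condition on $\beta$ holds if the three nuisance functions converge faster than $n^{-1/4}$. A consistent pilot can be obtained by applying Theorem \ref{thm:dr}, with pilot $(1,\dots,1)$, within the training fold.

Theorem \ref{thm:eff} answers the question in Section 6 of \cite{source} of how to combine the studies. No regular combination of study-specific estimators can improve on \eqref{eq:var}, and the bound is attained even when no single study identifies the target parameter. The last term of \eqref{eq:var} is the cost of learning the relative tilts. For $K=2$ it equals $r_2^2/\int\omega_1\omega_2Dv\,d\mu$, whose denominator measures the overlap between the two studies. Laplacians play a similar role in network meta-analysis of treatments \cite{rucker}, and connectivity does so in biased sampling with known selection weights \cite{gvw}.

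\section{Limits of double robustness}

The next theorem shows that the product form of $\beta$ is necessary. It also explains why our weights condition on $Y=0$. The proof, in Appendix \ref{app:lb}, adapts the mixture arguments of \cite{ritov,bkw}. Part (i) is the analogue for our problem of the product lower bounds in \cite{bkw}.

\begin{theorem}\label{thm:lb}
Fix $K$ and $z$. Let $X\in[0,1]$ and $h(x)=x$, and let $\psi$ be $\psi_{sens}(1/2)$ or $\psi_{auc}$. Below, the suprema are over laws satisfying B1 and B2 with this $z$, and the infima are over all estimators.
\begin{enumerate}
\item[(i)] Let $\varepsilon_m,\varepsilon_w\in(0,1/4]$. Over laws with $\pi=1/2$, $a_s\equiv1/K$, $|m-1/2|\le\varepsilon_m$ and $|w-1|\le\varepsilon_w$,
\[
\inf_{\tilde\psi}\sup\E|\tilde\psi-\psi|\ge\varepsilon_m\varepsilon_w\quad\text{for every }n.
\]
\item[(ii)] Suppose that $z_s\neq1$ for all $s\ge1$. There are $\pi^*$ and $\varepsilon^*>0$ such that, over laws with $\pi=\pi^*$, $1/4\le m\le3/4$, and $(S,X)$ uniform on $\{0,\dots,K\}\times[0,1]$,
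\[
\inf_{\tilde\psi}\sup\E|\tilde\psi-\psi|\ge\varepsilon^*\quad\text{for every }n.
\]
\end{enumerate}
\end{theorem}

To compare with Theorem \ref{thm:dr}, use anchor (P) and clip the estimates to $[0,1]$. In (i), the fit $\wh m=1/2$, $\wh w=1$, $\wh a_s=1/K$ gives mean error at most $C(n^{-1/2}+\varepsilon_m\varepsilon_w)$. In (ii), uniform consistency is impossible although the tilts, the prevalence and all the probabilities $\Pr[S=s|X]$ are known. Given the true $(w,a)$, however, our estimator with $\wh m=1/2$ has mean error at most $Cn^{-1/2}$ over the same class.

\section{Discussion}

Collective positivity and double robustness both survive when every study has its own unknown baseline odds. What is needed in return is an anchor and a connected overlap graph. The estimator requires only one linear system beyond the nuisance fits. Predictive values can be estimated from the same two signed measures.

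There are limitations. Assumption B1 can be checked between overlapping studies, but not against the target. Under (P) we treat the prevalence as exact. When only one model is correct, we give a rate but no limiting distribution. Our constants depend on $K$, so the results do not cover a growing number of small studies. We have not examined numerical performance.

\begin{thebibliography}{99}\small
\bibitem{source} J.~A. Steingrimsson, L.~Wen, S.~Voter, and I.~J. Dahabreh, ``Interpretable meta-analysis of model or marker performance,'' arXiv:2409.13458, 2024.
\bibitem{li} B.~Li, C.~Gatsonis, I.~J. Dahabreh, and J.~A. Steingrimsson, ``Estimating the area under the ROC curve when transporting a prediction model to a target population,'' \emph{Biometrics}, vol.~79, 2023.
\bibitem{zhou} D.~Zhou, M.~Liu, M.~Li, and T.~Cai, ``Doubly robust augmented model accuracy transfer inference with high dimensional features,'' arXiv:2208.05134, 2022.
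\bibitem{zou} R.~Zou, D.~Witten, and B.~Williamson, ``Generalized prediction-powered inference, with application to binary classifier evaluation,'' arXiv:2602.10332, 2026.
\bibitem{shi} L.~Shi, M.~Liu, and D.~Zhou, ``Inferential evaluation of surrogate-derived models under covariate shift,'' arXiv:2608.15783, 2026.
\bibitem{vrr} S.~Vansteelandt, A.~Rotnitzky, and J.~M. Robins, ``Estimation of regression models for the mean of repeated outcomes under nonignorable nonmonotone nonresponse,'' \emph{Biometrika}, vol.~94, 2007.
\bibitem{tilt} J.~A. Steingrimsson, S.~E. Robertson, and I.~J. Dahabreh, ``Sensitivity analysis for studies transporting prediction models,'' arXiv:2306.08084, 2023.
\bibitem{miao} W.~Miao and E.~J. Tchetgen Tchetgen, ``On varieties of doubly robust estimators under missingness not at random with a shadow variable,'' \emph{Biometrika}, vol.~103, 2016.
\bibitem{tasche} D.~Tasche, ``Factorizable joint shift in multinomial classification,'' \emph{Machine Learning and Knowledge Extraction}, vol.~4, 2022.
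\bibitem{fusion} S.~Li, P.~B. Gilbert, R.~Duan, and A.~Luedtke, ``Data fusion using weakly aligned sources,'' \emph{Journal of the American Statistical Association}, 2025.
\bibitem{chen} H.~Y. Chen, ``A semiparametric odds ratio model for measuring association,'' \emph{Biometrics}, vol.~63, 2007.
\bibitem{dml} V.~Chernozhukov \emph{et al.}, ``Double/debiased machine learning for treatment and structural parameters,'' \emph{The Econometrics Journal}, vol.~21, 2018.
\bibitem{trr} E.~J. Tchetgen Tchetgen, J.~M. Robins, and A.~Rotnitzky, ``On doubly robust estimation in a semiparametric odds ratio model,'' \emph{Biometrika}, vol.~97, 2010.
\bibitem{tan} Z.~Tan, ``On doubly robust estimation for logistic partially linear models,'' \emph{Statistics \& Probability Letters}, vol.~155, 2019.
\bibitem{rucker} G.~R\"ucker, ``Network meta-analysis, electrical networks and graph theory,'' \emph{Research Synthesis Methods}, vol.~3, 2012.
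\bibitem{gvw} R.~D. Gill, Y.~Vardi, and J.~A. Wellner, ``Large sample theory of empirical distributions in biased sampling models,'' \emph{Annals of Statistics}, vol.~16, 1988.
\bibitem{ritov} J.~M. Robins and Y.~Ritov, ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Statistics in Medicine}, vol.~16, 1997.
\bibitem{bkw} S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman, ``The fundamental limits of structure-agnostic functional estimation,'' arXiv:2305.04116, 2023.
\bibitem{vdv} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Identifiability}\label{app:id}

\begin{proof}[Proof of Theorem \ref{thm:id}]
(i) Suppose $(m',z')$ gives the same law of $O$ as $(m,z)$. Then $m'/d_s'=m/d_s$ almost everywhere on $\{\Pr[S=s|X]>0\}$. On this set, $m'=m$ outside $\mathcal N$, and inside $\mathcal N$,
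\[
\logit m'-\logit m=\log(z_s'/z_s).
\]
The right side therefore agrees at the two ends of each edge, so it is constant on each component. By B2, $m'=m^\theta$ holds $Q$-almost everywhere for some $\theta$, and the anchor forces $\theta\in\Theta$.

Conversely, given $\theta\in\Theta$, replace $m$ by $m^\theta$ and multiply $z_s$ by $e^{\theta_j}$ for each $s$ in active component $j$. This leaves $\Pr[Y=1|X,S=s]$ unchanged for $s\ge1$ and preserves B1--B3.

(ii) Distinct values of $\theta$ give distinct target laws, so identifiability means $\Theta=\{0\}$. The claim under (E) follows. Under (P), the map $\theta\mapsto\int m^\theta dQ$ is smooth with strictly positive partial derivatives. Its level set is a single point if $J\le1$. If $J\ge2$, it contains a curve by the implicit function theorem.

(iii) Define
\[
A_j(u)=\int_{\mathcal X_j}g\expit(\logit m+u)\,dQ,\qquad B_j(u)=\int_{\mathcal X_j}\expit(\logit m+u)\,dQ.
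\]
Both are real analytic, since $\expit$ is bounded and holomorphic on $|\mathrm{Im}\,u|<1$. Also $B_j'>0$. Hence $F_j=A_j\circ B_j^{-1}$ is real analytic on $(0,Q(\mathcal X_j))$. Put $\bar\pi=\pi-Q(m=1)$. By (i), $\E[g(X)Y|S=0]$ is identifiable exactly when $\sum_jF_j(y_j)$ is constant on
\[
\Big\{y:\ 0<y_j<Q(\mathcal X_j)\text{ for all }j,\ \sum_jy_j=\bar\pi\Big\}.
\]
Under \eqref{eq:null}, $F_j(y_j)=\lambda y_j$, so the sum is constant.

Conversely, constancy implies $F_1'(y_1)=\dots=F_J'(y_J)$ throughout this set. If $J\ge3$, vary $y_j$ against a second coordinate while fixing a third. This shows that $F_j'$ is constant on an interval. By analyticity, all the $F_j'$ equal one constant $\lambda$.

If $J=2$, suppose constancy holds at distinct values $\bar\pi_i$ with a limit $\bar\pi_\infty\in(0,Q(\mathcal N))$. For every $y_1$ in the open interval allowed by $\bar\pi_\infty$, we have $F_2'(\bar\pi_i-y_1)=F_1'(y_1)$ for all large $i$. The identity theorem makes $F_2'$ constant, and then $F_1'$ equals the same constant $\lambda$.

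In either case $A_j'-\lambda B_j'\equiv0$. That is, $\int\expit'(x+u)\,d\nu_j(x)=0$ for all $u$, where the finite signed measure $\nu_j$ is the image of $(g-\lambda)I(\mathcal X_j)\,dQ$ under $\logit m$. The logistic density $\expit'$ has a characteristic function with no zeros. Taking Fourier transforms gives $\nu_j=0$, which is \eqref{eq:null}.
\end{proof}

The exception for $J=2$ cannot be removed. Suppose $Q(\mathcal X_1)=Q(\mathcal X_2)=1/2$ and the law of $(g,m)$ on $\mathcal X_1$ equals that of $(g,1-m)$ on $\mathcal X_2$. Then $\pi=1/2$ and $\Theta=\{(u,-u):u\in\mathbb R\}$. On this set, $\int gm^\theta dQ$ is constant whether or not \eqref{eq:null} holds.

\section{Consistency and the error bound}\label{app:dr}

Let $G_y(f)=\E[f(X)I(S=0,Y=y)]$. Let $\mathcal H$ consist of the functions $I(h>c)$, $I(h\ge c)$ and their complements, for $c\in[-\infty,\infty]$. Write $\|G\|_{\mathcal H}=\sup_{H\in\mathcal H}|G(H)|$. Each section of $k$ is a convex combination of two members of $\mathcal H$. So for finite signed measures $G,G'$,
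\begin{equation}\label{eq:bil}
|(G\otimes G')(k)|\le\min\{\|G\|_{\mathcal H}\|G'\|_{TV},\ \|G\|_{TV}\|G'\|_{\mathcal H}\}.
\end{equation}
For a fixed function $f(O)$ and $N$ independent observations,
\begin{equation}\label{eq:max}
\E\sup_{H\in\mathcal H}|(\mathbb P_N-P)(fH)|\le\min\{8\|f\|/\sqrt N,\ 2P|f|\}.
\end{equation}
The second bound is immediate. For the first, symmetrize and sort the observations by $h$. The symmetrized sums are then partial sums from one of the two ends, and Doob's $L^2$ inequality applies to each end.

\begin{proof}[Proof of Theorem \ref{thm:dr}]
Constants $C$ depend only on $K$ and $\delta$. Write \eqref{eq:anchor}--\eqref{eq:bal} as $\Pn\wh\Psi(\zeta)=0$, where $\wh\Psi(\zeta)=\wh\Psi(z)+\wh M(\zeta-z)$. In Steps 1--3 the fits are admissible, so $\wh d_s$ and $\wh D$ lie in $[\delta,1/\delta]$.

\emph{Step 1: bias.} Since $m(1-\wh m)-(1-m)\wh m=m-\wh m$, equation \eqref{eq:law} gives
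\[
P[f(X)I(S=s)\wh U(z)]=\int f\,\frac{a_s}{\wh d_s}\,(m-\wh m)\,d\mu .
\]
Put $D^\circ=\sum_sa_s/\wh d_s$. It follows that
\begin{align*}
P[\{I(S=s)-\wh\omega_s\}\wh U(z)]&=\int\Big\{\frac{a_s-\wh a_s}{\wh d_s}+\wh\omega_s(\wh D-D^\circ)\Big\}(m-\wh m)\,d\mu,\\
P[f\wh\Gamma(z)]-G_1(f)&=\int f\,\frac{(\wh w-w)D^\circ+w(D^\circ-\wh D)}{\wh D}\,(m-\wh m)\,d\mu .
\end{align*}
We have $|\wh D-D^\circ|\le C|\wh a-a|$, $d\mu\le C\Pr[R=1,X\in dx]$ and $w\,d\mu=\Pr[R=0,X\in dx]$. Using $G_1(1)=\rho\pi$ for the anchor (P), we obtain
\begin{equation}\label{eq:bias}
|P\wh\Psi(z)|+\sup_{|f|\le1}|P[f\wh\Gamma(z)]-G_1(f)|\le C\beta .
\end{equation}

\emph{Step 2: invertibility.} Put $\wh T_t=I(S=t)Y(1-\wh m)/\wh d_t$. Let $\bar P$ denote $P$ averaged over the two fits, with weights proportional to the fold sizes. Each weight is at least $1/3$. Define
\[
\Lambda_{st}=\bar P[\{I(s=t)-\wh\omega_s\}\wh T_t],\qquad 1\le s,t\le K.
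\]
Rows $2,\dots,K$ of $\bar P\wh M$ are those of $\Lambda$. Its first row $q$ is $(1,0,\dots,0)$ under (E), and has entries $\bar P[\wh w\wh T_t/\wh D]$ under (P). By C1 and C2:
\begin{itemize}
\item all entries of $\Lambda$ and $q$ are bounded by $C$, with $q\ge0$ and $\sum_tq_t\ge1/C$;
\item $\Lambda$ has zero column sums and nonpositive off-diagonal entries;
\item the arcs $s\to t$ with $\Lambda_{st}\le-1/C$ form a strongly connected graph.
\end{itemize}
For any pair $(\Lambda,q)$ with these properties and small $\epsilon>0$, the matrix $\mathrm{Id}-\epsilon\Lambda$ is nonnegative, irreducible and column-stochastic. By the Perron--Frobenius theorem, the kernel of $\Lambda$ is spanned by a strictly positive vector. A vector annihilated by rows $2,\dots,K$ lies in this kernel, because the rows of $\Lambda$ sum to zero. If $q$ also annihilates it, it must be zero. Thus every such pair gives an invertible matrix. These pairs form a compact set, so $|(\bar P\wh M)^{-1}|\le C$.

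\emph{Step 3: sampling error.} Let $\mathbb P_{n,j}$ be the average over fold $j$, and put
\begin{align*}
Z_j={}&|\mathbb P_{n,j}\wh\Psi(z)|+|(\mathbb P_{n,j}-P)\wh M|+|(\mathbb P_{n,j}-P)(R\wh w)|\\
&+\sup_{H\in\mathcal H}|\mathbb P_{n,j}[H\wh\Gamma(z)]-G_1(H)|+\sup_{H\in\mathcal H}|(\mathbb P_{n,j}-P)[(1-R)H]| .
\end{align*}
Condition on the other fold. Apart from the factor $H$, each integrand is a fixed function bounded by $C(1+R\wh w)$. For any $T$, it splits into one part bounded by $C\{1+R\min(\wh w,T)\}$ and another bounded by $CR(\wh w-T)_+$. Apply the first bound in \eqref{eq:max} to the former and the second to the latter. Together with \eqref{eq:bias}, this gives
\begin{equation}\label{eq:Z}
\E[Z_j|\text{other fold}]\le C(\sigma+\beta)
\end{equation}
whenever the fit for fold $j$ is admissible.

\emph{Step 4: the estimators.} Suppose both fits are admissible and $Z=Z_1+Z_2$ is below a sufficiently small constant. By Step 2, $|(\Pn\wh M)^{-1}|\le C$, and so $|\wh z-z|\le CZ$. Also $\Pn[R\wh w]\le C$, and
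\begin{equation}\label{eq:G}
\wh G_1(H)=\Pn[H\wh\Gamma(z)]+\sum_{t=1}^K(\wh z_t-z_t)\,\Pn[H\wh w\wh T_t/\wh D].
\end{equation}
Since $\wh G_0(H)=\Pn[(1-R)H]-\wh G_1(H)$, we get $\|\wh G_y-G_y\|_{\mathcal H}\le CZ$ and $\|\wh G_y\|_{TV}\le C$ for $y=0,1$. Apply \eqref{eq:bil} to
\[
\wh G_1\otimes\wh G_0-G_1\otimes G_0=(\wh G_1-G_1)\otimes\wh G_0+G_1\otimes(\wh G_0-G_0).
\]
The error in the numerator of the AUC is then at most $CZ$. As $G_y(1)\ge\delta$, we conclude that $\Delta_n\le CZ$.

Consequently, $\min(1,\Delta_n)\le C\sum_j\min(1,Z_j)$ whenever both fits are admissible, whatever the size of $Z$. Taking expectations and using \eqref{eq:Z} proves the bound in (i). The $O_P$ statement follows from \eqref{eq:Z} and the conditional Markov inequality.

For (ii), every fixed $T$ gives
\[
\sigma\le(1+T)/\sqrt n+P[R(w^*-T)_+]+P[R|\wh w-w^*|],
\]
so $\sigma=o_P(1)$. Further,
\[
\beta\le P[R|\wh w-w^*|]+P[|\wh m-m|\{R|w^*-w|+|\wh a-a|\}].
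\]
Because $Rw$ and $Rw^*$ are integrable, this is $o_P(1)$ under either alternative, by dominated convergence. Hence $\E[\mathcal E_j]\to0$, and (i) applies.
\end{proof}

\section{Influence function and efficiency}\label{app:eff}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Symbols without hats are evaluated at the true nuisance functions, with $\tilde z=\zeta=z$. This agrees with the definition $U=R(Y-m/d_S)$. By \eqref{eq:law},
\begin{equation}\label{eq:mom}
z_sP[f(X)T_s]=P[f(X)I(S=s)U^2]=\int f\omega_sDv\,d\mu .
\end{equation}

\emph{Step 1: expansions of $\wh z$ and $\wh G_1$.} Connectivity and $Q(\mathcal N)>0$ imply that the true nuisance functions satisfy C1 and C2 with strict inequalities for small $\delta$. The fits are therefore admissible with probability tending to one.

The entries of $\wh\Psi(z)$, $\wh\Gamma(z)$, $\wh M$ and $\wh w\wh T_t/\wh D$ have the form $A+R\wh wB$, where $A$ and $B$ are bounded and Lipschitz in $(\wh m,\wh a,\tilde z)$. Since $\|Rw\|<\infty$, they converge in $L^2(P)$ to their true versions, in probability. Apply \eqref{eq:max} conditionally to the differences, and use \eqref{eq:bias}. This gives
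\[
|\Pn[\wh\Psi(z)-\Psi]|+\sup_{H\in\mathcal H}|\Pn[H\{\wh\Gamma(z)-\Gamma\}]|=o_P(n^{-1/2}),\qquad \Pn\wh M=PM+o_P(1).
\]
Here $P\Psi=0$ and $P[H\Gamma]=G_1(H)$, by \eqref{eq:bias} at the truth. Thus $\wh z-z=-(PM)^{-1}\Pn\Psi+o_P(n^{-1/2})$.

Put $u_t=(\wh z_t-z_t)/z_t$. By \eqref{eq:bal}, \eqref{eq:G} and \eqref{eq:mom},
\begin{align}
(Lu)_s&=-\Pn[\{I(S=s)-\omega_s\}U]+o_P(n^{-1/2}),\label{eq:Lu}\\
\wh G_1(H)&=\Pn[H\Gamma]+\rho\sum_tu_t\int H\omega_tv\,dQ+o_P(n^{-1/2}),\label{eq:Gexp}
\end{align}
uniformly over $\mathcal H$. Equation \eqref{eq:Lu} also holds for $s=1$, because its leading terms sum to zero over $s$. By Fubini's theorem, \eqref{eq:Gexp} extends to mixtures of members of $\mathcal H$, and so by linearity to $g-\lambda$.

\emph{Step 2: expansion of $\wh\psi$.} Write $V_y=\wh G_y-G_y$. By Step 1, $V_y=n^{-1}\sum_i\xi_{y,i}+V_y'$, where $\|V_y'\|_{\mathcal H}=o_P(n^{-1/2})$. Each $\xi_{y,i}$ is a signed measure that depends only on $O_i$, has mean zero, and has square-integrable total variation. By \eqref{eq:bil},
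\[
(V_1\otimes V_0)(k)=\frac1{n^2}\sum_{i,i'}(\xi_{1,i}\otimes\xi_{0,i'})(k)+o_P(n^{-1/2}).
\]
The diagonal terms contribute $O(n^{-1})$ in mean absolute value. Each off-diagonal term has conditional mean zero given either of its observations, so together they contribute $O(n^{-2})$ in mean square. Hence $(V_1\otimes V_0)(k-\psi_{auc})=o_P(n^{-1/2})$.

Now expand the ratios
\[
\wh\psi_{sens}-\psi_{sens}=\frac{\wh G_1(I(h>c)-\psi_{sens})}{\wh G_1(1)},\qquad
\wh\psi_{auc}-\psi_{auc}=\frac{(\wh G_1\otimes\wh G_0)(k-\psi_{auc})}{\wh G_1(1)\wh G_0(1)},
\]
and the analogous ratio for specificity. Since $G_y(\ell_y)=0$, in each case
\begin{align*}
\rho(\wh\psi-\psi)&=\wh G_1(\ell_1)+\wh G_0(\ell_0)+o_P(n^{-1/2})\\
&=\Pn[(1-R)(\ell_0+\lambda\pi)]+\wh G_1(g-\lambda)+o_P(n^{-1/2}).
\end{align*}
The second line uses $\lambda=0$ under (E) and \eqref{eq:anchor} under (P). Substituting \eqref{eq:Gexp} yields
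\[
\wh\psi-\psi=\frac1\rho\Pn\Big[(1-R)\{\bar\ell-\lambda(m-\pi)\}+\frac{w(g-\lambda)}{D}U\Big]+r^\top u+o_P(n^{-1/2}).
\]
Under (E), $u_1=0$. Under (P), $\sum_sr_s=0$, so that $Lb=r$. In both cases $r^\top u=b^\top Lu$, and \eqref{eq:Lu} gives the stated expansion.

The terms of $\phi$ for $R=0$ and $R=1$ each have mean zero and are orthogonal. The two parts of the latter are orthogonal by \eqref{eq:mom}, because $\sum_s\omega_s(b_s-\omega^\top b)=0$. Summing the three second moments gives \eqref{eq:var}.

\emph{Step 3: efficiency.} Take a bounded mean-zero $\alpha(S,X)$, a bounded $\eta(X)$, and $\kappa\in\mathbb R^K$ with $\kappa_1=0$. Form a submodel indexed by $\epsilon$ as follows. Multiply the law of $(S,X)$ by $1+\epsilon\alpha$, add $\epsilon\eta+\gamma(\epsilon)$ to $\logit m$ on $\mathcal N$, and add $\gamma(\epsilon)-\epsilon\kappa_s$ to $\log z_s$. Under (E), take $\gamma=0$. Under (P), choose $\gamma(\epsilon)$ to keep the prevalence at $\pi$; the implicit function theorem applies because $\int v\,dQ>0$.

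This submodel satisfies B1--B3, and its observed-data score is $\alpha+(\eta+\kappa_S)U$. With $\alpha_0=\alpha(0,\cdot)$, differentiation at $\epsilon=0$ gives
\[
\dot\psi=\int\{\bar\ell\alpha_0+gv(\eta+\dot\gamma)\}\,dQ .
\]
Under (P), the prevalence constraint gives $\int\{(m-\pi)\alpha_0+v(\eta+\dot\gamma)\}\,dQ=0$. Under either anchor, therefore,
\[
\dot\psi=\int\big[\{\bar\ell-\lambda(m-\pi)\}\alpha_0+(g-\lambda)v\eta\big]\,dQ .
\]
By \eqref{eq:mom}, the inner product of $\phi$ with the score equals this expression plus $\kappa^\top(r-Lb)$, which is zero. So $\phi$ is a gradient of $\psi$. It also lies in the closure of this linear space of scores: take $\kappa=-b$, take $\alpha$ to be the first term of $\phi$, and truncate $\eta=w(g-\lambda)/(\rho D)+\omega^\top b$. Thus $\phi$ is the efficient influence function.

For a linear space of scores, the convolution theorem \cite[Theorem 25.20]{vdv} states that the limit law of any regular estimator is $N(0,P\phi^2)$ convolved with some probability law. This proves the last claim.
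\end{proof}

\section{Lower bounds}\label{app:lb}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Divide $[0,1]$ into an even number $N$ of equal cells, and draw independent uniform variables $\xi_1,\dots,\xi_N$. On cell $j$, let $W(x)$ be the fractional part of $Nx+\xi_j$. Let $e(x)=I(x>1/2)$. A \emph{template} specifies a bounded density for $(S,X,Y)$ that depends on $x$ only through $(e(x),W(x))$. It gives one law for each $\xi$, and an \emph{averaged law} obtained by integrating over $\xi$.

For every $\xi$, the function $W$ is uniformly distributed within each cell. The joint law of $S$, $Y$ and the cell containing $X$ is therefore the same as under the averaged law. So are $\pi$ and $\psi_{sens}(1/2)$. The AUC differs by at most the probability that a case and a non-case share a cell, which is $O(1/N)$. Under the averaged law the densities are constant on each half of $[0,1]$, and hence $\psi_{auc}=\{\psi_{sens}(1/2)+\psi_{spec}(1/2)\}/2$.

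Mix the law of the $n$ observations over $\xi$. When the $X_i$ lie in distinct cells, the mixture has the same density as a sample from the averaged law. The total variation distance between the two is thus $O(n^2/N)$.

Suppose the averaged laws of two templates give the same law of $O$, but parameter values $\psi_+$ and $\psi_-$. By the triangle inequality, the maximal mean absolute error of any estimator over the two families is at least
\[
\tfrac12|\psi_+-\psi_-|\{1-O(n^2/N)\}-O(1/N).
\]
Letting $N\to\infty$ with $n$ fixed gives the lower bound $|\psi_+-\psi_-|/2$. It remains to construct the templates.

(i) Let $\chi=1$ if $W>1/2$ and $\chi=-1$ otherwise. In \eqref{eq:law}, take
\[
a_s=1/K,\qquad m=\tfrac12+\chi\varepsilon_m,\qquad w=1\pm(2e-1)\chi\varepsilon_w .
\]
Let $\mu$ be the multiple of Lebesgue measure that gives total probability one; it is the same for both signs. Since $\chi$ averages to zero, the averaged laws of $O$ agree. The product $wm$ averages to $\frac12\pm(2e-1)\varepsilon_m\varepsilon_w$. Thus $\pi=1/2$ and $\psi_\pm=\frac12\pm\varepsilon_m\varepsilon_w$, which proves (i).

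(ii) Put $f_s(y)=y/\{y+z_s(1-y)\}$. As $z_s\neq1$, each $f_s$ is a rational function that is bounded at infinity. The identity function is therefore not in the span of $1,f_1,\dots,f_K$ on $[1/4,3/4]$. Point evaluations span the dual of any finite-dimensional space of functions. So some finitely supported signed measure on $[1/4,3/4]$ annihilates $1,f_1,\dots,f_K$ but not the identity.

Normalize the positive and negative parts of this measure, which have equal mass. Let $M_0,M_1$ be their quantile functions, labelled so that their means satisfy $\bar M_1>\bar M_0$. Then $\int_0^1f_s(M_0)=\int_0^1f_s(M_1)$ for every $s$.

Take $(S,X)$ uniform, with $m=M_e(W)$ in one template and $m=M_{1-e}(W)$ in the other. The risk in study $s$ is $f_s(m)$, so the averaged laws of $O$ agree. Both templates have prevalence $\pi^*=(\bar M_0+\bar M_1)/2$. The first has
\[
\psi_{sens}(1/2)=\frac{\bar M_1}{\bar M_0+\bar M_1}>\frac12,\qquad
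\psi_{spec}(1/2)=\frac{1-\bar M_0}{2-\bar M_0-\bar M_1}>\frac12,
\]
and the second has one minus these values. Hence $\psi_+>1/2>\psi_-$ for both parameters, which proves (ii).
\end{proof}

\end{document}
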